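# Generic Recovery of the Spatial Weight Matrix from Outcomes Alone: Large Well-Connected Networks with Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that the weight matrix of a spatial lag model can be recovered without covariates, instruments or a decaying noise variance, even when the errors are correlated in an unknown pattern. The unknown network is assumed to be large and of bounded degree, with two-way links whose two weights may differ. It is also assumed to be *thick*: removing a bounded number of units cuts off only a bounded piece. The error covariance is sparse plus low rank. For almost all weights and error variances, we prove that the covariance of the outcomes reveals which sparse combinations of outcomes involve only a few errors. It then determines the row of each unit that satisfies a simple boundary condition, which holds throughout a periodic lattice. The condition is also necessary for that row to be generically the unique sparsest such equation. If there are no common factors, error correlation has short range, thickness holds locally and the parameters are drawn independently, each such row is recovered with any prescribed probability from $O(\log N)$ independent Gaussian periods. This order is optimal. The constants, including the required number of units $N$, are very large.

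*Key words and phrases.* Spatial econometrics; spatial weight matrices; identification; correlated effects; sign recovery; grid minors.

## 1 Introduction

Units in a panel may move together because they influence one another, or because their shocks are correlated. Separating the two is a basic aim of spatial econometrics, and there are well-known doubts that it can be done when the network is unknown (see Manski [1993] and Gibbons and Overman [2012]).

Lam and Souza [2014] proposed to estimate sparse weight matrices by the adaptive LASSO, allowing spatially correlated noise. Their theory needs covariates and a noise variance that tends to zero, and they name both requirements as open difficulties. Later work replaces variance decay by another source of exogenous variation. Ahrens and Bhattacharjee [2015], Lam and Souza [2020] and Juodis et al. [2026] use instruments. De Paula et al. [2025] use unit-specific covariates. Gao et al. [2019] use time lags and a known band structure.

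Much less is known when only the covariance of the outcomes is informative. Bhattacharjee and Jensen-Butler [2013] take the weight matrix to be symmetric and the errors uncorrelated. Drton et al. [2023] take uncorrelated errors with equal variances, and Han et al. [2026] treat the error covariance as given. With correlated errors, structure learning aims at an equivalence class of graphs (Améndola et al. [2020], Asiaee et al. [2026], Khorasani et al. [2026]). The half-trek criterion of Foygel et al. [2012] identifies coefficients when the graph is known. But it cannot start on a connected network with two-way links, since every error then reaches every outcome. Contiguity networks are of exactly this kind.

In this paper we treat that case, with the network and the pattern of error correlation both unknown. For large thick networks of bounded degree, and generic parameters, we obtain three results.

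1. A test based on the outcome covariance decides whether a sparse combination of outcomes involves few errors or nearly all of them (Theorem 1).
2. The test recovers the row of each *exposed* unit, and exposure is exactly the condition for sparsity to single out that row (Theorem 2). If all units are exposed, every competing sparse model with a different weight matrix has more links (Theorem 3).
3. Under further locality and randomness assumptions, and without common factors, order $\log N$ periods suffice for each exposed row. Fewer do not (Theorem 4 and Proposition 5).

Our main tool is the linear independence of products of impulse responses. The use of such products goes back to Calderón [1980], and Curtis et al. [1998] solve the related inverse problem for planar resistor networks. We obtain the independence on arbitrary thick networks from the rooted grid theorem of Marx et al. [2017]. We also use the link between ranks and disjoint paths (Lindström [1973]), and an expansion argument of the kind used for sparsest bases by Anandkumar et al. [2013].

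Section 2 gives the model, and section 3 the test and the estimator. Section 4 states the assumptions and results. Section 5 comments on computation, section 6 concludes, and section 7 contains the proofs.

## 2 The Model

We observe $N\times1$ vectors satisfying
$$\mathbf y_t=\mathbf W\mathbf y_t+\boldsymbol\epsilon_t,\qquad \operatorname{var}(\boldsymbol\epsilon_t)=\mathbf S+\boldsymbol\Lambda\boldsymbol\Lambda^{\mathrm T},\qquad t=1,\dots,T. \tag{2.1}$$
The weight matrix $\mathbf W$ has zero diagonal and $\|\mathbf W\|_\infty=\max_i\sum_j|w_{ij}|<1$. The matrix $\mathbf S$ is sparse, and $\boldsymbol\Lambda$ holds the loadings on $q\ge0$ unobserved common factors. None of $\mathbf W,\mathbf S,\boldsymbol\Lambda$ is known, and neither are the positions of their zeros.

Put $\mathbf A=\mathbf I-\mathbf W$ and $\boldsymbol\Pi=\mathbf A^{-1}$. Then
$$\boldsymbol\Sigma=\operatorname{var}(\mathbf y_t)=\boldsymbol\Pi(\mathbf S+\boldsymbol\Lambda\boldsymbol\Lambda^{\mathrm T})\boldsymbol\Pi^{\mathrm T}. \tag{2.2}$$
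If the errors are Gaussian and independent over time, $\boldsymbol\Sigma$ is all that the data reveal. In general neither $\boldsymbol\Sigma$ nor its inverse is sparse.

**Remark 1.** The model of Lam and Souza [2014] has an additional term $\mathbf W_2\mathbf X_t\boldsymbol\beta$, with $\beta_1=1$ and exogenous $\mathbf X_t$. The residual from projecting $\mathbf y_t$ on the entries of $\mathbf X_t$ then follows (2.1). If these entries have a nonsingular covariance, the projection gives $\boldsymbol\Pi\mathbf W_2$. Identifying $\mathbf W$ in (2.1) therefore identifies $\mathbf W_2$ as well, whether or not $\mathbf W_2$ is sparse.

## 3 Sparse Recovery of the Weight Matrix

### 3.1 Example 1

There are two obstacles to identification. The first is global. On a ring with circulant $\mathbf W$ and $\operatorname{var}(\boldsymbol\epsilon_t)=\mathbf I$, the matrices $\mathbf W$ and $\mathbf W^{\mathrm T}$ give the same $\boldsymbol\Sigma$. This is the spectral factorization ambiguity discussed by Whittle [1954].

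The second obstacle is local. Suppose $j$ is a neighbor of $i$, and all other neighbors of $j$ are also neighbors of $i$. Substituting equation $j$ into equation $i$ gives a shorter equation for $i$. Its error combines two of the original errors, so $\mathbf S$ remains sparse. This resembles a common factor in a vector ARMA model (Hannan [1969]).

We show that on thick networks the first obstacle generically disappears, and we determine when the second one occurs.

### 3.2 Contrasts, stars and the estimator

Fix a sparsity bound $d\ge3$ and a size bound $M$. A *contrast* is a non-zero row vector $\mathbf v\in\mathbb R^N$ with at most $d$ non-zero entries. Note that $\mathbf v\mathbf y_t=(\mathbf v\boldsymbol\Pi)\boldsymbol\epsilon_t$. We call $\mathbf v$ *local* if $\mathbf v\boldsymbol\Pi$ has at most $M$ non-zero entries, and *global* otherwise.

An *equation for unit $i$* is a contrast with $v_i=1$ and $\sum_{j\ne i}|v_j|<1$. The $i$-th row $\mathbf a_i$ of $\mathbf A$ is a local equation for $i$, provided it has at most $d$ non-zero entries.

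Write $\langle\mathbf v,\mathbf v'\rangle=\mathbf v\boldsymbol\Sigma\mathbf v'^{\mathrm T}$, and set
$$r=2d+4q,\qquad c=(r+q+1)d^{2M+1}. \tag{3.1}$$
A contrast $\mathbf v$ is the *center of a star* if there are contrasts $\mathbf v_1,\dots,\mathbf v_n$ with disjoint supports, and vectors $\mathbf b_1,\dots,\mathbf b_n\in\mathbb R^q$, such that

- $\langle\mathbf v_s,\mathbf v_u\rangle=\mathbf b_s\cdot\mathbf b_u$ for all $s\ne u$;
- for every $\mathbf b\in\mathbb R^q$, we have $\langle\mathbf v,\mathbf v_s\rangle\ne\mathbf b\cdot\mathbf b_s$ for at least $c$ indices $s$.

This property depends on the model only through $\boldsymbol\Sigma$. When $q=0$, it says that $\mathbf v$ is correlated with each of $c$ mutually uncorrelated contrasts having disjoint supports.

For $q=0$ we use the following sample version, given an estimate $\widehat{\boldsymbol\Sigma}$, a row sum bound $\eta<1$ and tuning constants $\tau,\zeta,\delta$. Let $Y_i=\{j:|\widehat\Sigma_{ij}|\ge\tau\}$. A *candidate* is a contrast supported in $Y_i$ with $v_i=1$ and $\sum_{j\ne i}|v_j|\le\eta$. It is *rejected* if there are contrasts $\mathbf v_1,\dots,\mathbf v_c$ with disjoint supports in $Y_i$ such that
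$$\|\mathbf v_s\|_1=1,\qquad |\mathbf v\widehat{\boldsymbol\Sigma}\mathbf v_s^{\mathrm T}|\ge\zeta,\qquad |\mathbf v_s\widehat{\boldsymbol\Sigma}\mathbf v_u^{\mathrm T}|\le\delta\quad(s\ne u). \tag{3.2}$$
Let $\widehat{\mathbf a}_i$ be any unrejected candidate with the fewest non-zero entries. The estimate of the $i$-th row $\mathbf w_i$ of $\mathbf W$ is $\widehat{\mathbf w}_i=\mathbf e_i-\widehat{\mathbf a}_i$, where $\mathbf e_i$ is the $i$-th unit vector. If there is no unrejected candidate, put $\widehat{\mathbf w}_i=\mathbf 0$.

## 4 Properties of the Test and the Estimator

### 4.1 Main assumptions and notations

**A1.** There is a connected undirected graph $G$ on the units, with degrees at most $d-1$, such that $w_{ij}=0$ unless $ij$ is an edge. On each edge, $w_{ij}$ and $w_{ji}$ are separate free parameters, subject to $\|\mathbf W\|_\infty<1$.

**A2.** The errors have mean zero. The matrix $\mathbf S$ is positive semidefinite, with at most $d-1$ non-zero off-diagonal entries in each row. The matrix $\boldsymbol\Lambda$ is $N\times q$.

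**A3.** (*Thickness.*) For each set $Z$ of at most $\kappa$ units, one component of $G-Z$ contains all but at most $M$ units of $G$. Here $\kappa=\kappa(d,q)$ is defined in (4.1), and $M\ge\kappa$ is any constant.

A statement holds *generically* if there is a Lebesgue null set of weights such that, for each $\mathbf W$ outside it, each $\boldsymbol\Lambda$ and each choice of the off-diagonal entries of $\mathbf S$, the statement holds for almost every diagonal of $\mathbf S$. Thus the error covariances need not be generic. They may sit on the very links of $G$, and may depend on $\mathbf W$.

For a set $U$, let $\partial U$ be the set of units outside $U$ with a neighbor in $U$. Unit $i$ is *exposed* if
$$|\partial U|>\deg(i)\quad\text{for every } U\ni i \text{ with } 2\le|U|\le M.$$

The next two assumptions are used only for estimation. Distances are measured in $G$.

**A4.** There is a function $n(\cdot)$ such that every ball of radius $R$ lies in a connected induced subgraph that has at most $n(R)$ units and satisfies A3.

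**A5.** We have $q=0$. The off-diagonal entries of $\mathbf S$ are non-random and vanish beyond distance $\rho$. The pairs $(\mathbf w_i,s_{ii})$ are independent over $i$, with $\|\mathbf w_i\|_1\le\eta<1$ and $0\le s_{ii}\le\sigma^2$. The free coordinates of each pair have a joint density bounded by $\bar f$.

### 4.2 Example 2

Suppose $G$ contains, as a spanning subgraph, a rectangular grid with both sides longer than $\kappa$. After $\kappa$ units are removed, the intact rows and columns form a connected set that misses at most $\kappa^2$ units. So A3 holds with $M=\kappa^2$. This covers rook, queen and distance-band contiguity, with or without periodic boundaries. For these lattices, the same argument on sub-rectangles gives A4.

On a large periodic lattice of these types every unit is exposed. Let $F\subset\mathbb Z^2$ consist of the origin and its neighbors. A set $U$ of at most $M$ units can be lifted to $\mathbb Z^2$. For $|U|\ge2$, the bound $|U+F|\ge|U|+|F|-1$ is attained only by arithmetic progressions, and $F$ is not one. Hence $|\partial U|\ge|F|=\deg(i)+1$.

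No geometry is needed for A3. If $|\partial U|\ge h|U|$ whenever $|U|\le N/2$, then A3 holds for large $N$ with $M=\kappa+\lceil\kappa/h\rceil$. A long ring violates A3.

### 4.3 Main results

We first state the graph theorem that we use. A *separation* of a graph is a pair $(H_1,H_2)$ of edge-disjoint subgraphs whose union is the graph. Its *order* is the number of vertices they share. A *tangle* of order $k$ is a set $\mathcal T$ of separations of order less than $k$ with three properties. It contains one orientation of each such separation. No three of its first sides cover the graph. No first side contains every vertex.

A *model* of a grid assigns disjoint connected subgraphs, called *branch sets*, to the grid points, with an edge between the branch sets of adjacent points.

**Lemma 1** (Marx et al. [2017], statement 1.2 of the arXiv version). *For $1\le m\le\ell$ there is $\kappa_0(m,\ell)$ with the following property. Let $\mathcal T$ be a tangle of order at least $\kappa_0(m,\ell)$. Let $D$ be a set of $m$ vertices that is not contained in the first side of any member of $\mathcal T$ of order less than $m$. Then there is a model of the $\ell\times\ell$ grid such that the branch sets $(1,1),\dots,(m,1)$ each contain a vertex of $D$. Moreover, no row of the model lies in the first side of a member of $\mathcal T$ of order less than $\ell$.*

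We define
$$\ell=(rd+1)^2,\qquad \kappa=\max\Big\{rd,\ \max_{m\le rd}\kappa_0(m,\ell)\Big\}. \tag{4.1}$$
Below, $N_0$ is a constant that depends only on $d,q$ and $M$.

**Theorem 1.** *Let A1–A3 hold and $N\ge N_0$. Generically, a contrast is global if and only if it is the center of a star.*

Thus $\boldsymbol\Sigma$ determines all local equations. The next theorem says when sparsity picks the true one.

**Theorem 2.** *Let A1–A3 hold and $N\ge N_0$.*

*(i) If unit $i$ is exposed, then generically $\mathbf a_i$ is the unique sparsest equation for $i$ that is not the center of a star. In particular $\mathbf w_i$ is given by a function of $\boldsymbol\Sigma$ that depends only on $d,q,M$.*

*(ii) If unit $i$ is not exposed, then on a non-empty open set of weights there is another local equation for $i$ with no more non-zero entries than $\mathbf a_i$. Using it in place of $\mathbf a_i$ gives a model of the form (2.1) with the same outcomes, whose sparse part has at most $dM+1$ non-zero entries per row.*

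The model in (ii) need not have two-way links. We next compare the truth with models that need not be two-way, thick or generic. A *competitor* is a triple $(\mathbf W',\mathbf S',\boldsymbol\Lambda')$ that gives the same $\boldsymbol\Sigma$ and satisfies A2, where $\mathbf W'$ has zero diagonal, $\|\mathbf W'\|_\infty<1$, and at most $d-1$ non-zero entries in each row and column.

**Theorem 3.** *Let A1–A3 hold and $N\ge N_0$. Generically, every competitor has the following properties.*

*(i) At most $c_1=2rd^{2M+2}$ rows of $\mathbf I-\mathbf W'$ are global.*

*(ii) If all units are exposed, then either $\mathbf W'=\mathbf W$ or $\mathbf W'$ has more non-zero entries than $\mathbf W$.*

The bound in (i) does not grow with $N$. Apart from boundedly many rows, every competing equation is a short linear combination of the true ones.

We now turn to estimation. Here $\|\cdot\|_{\max}$ is the largest absolute entry.

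**Theorem 4.** *Let A1–A5 hold and $N\ge N_0$. For each $\alpha>0$ there are $\tau,\zeta,\delta>0$, depending only on $\alpha,d,M,n(\cdot),\rho,\eta,\sigma,\bar f$, with the following property. For each exposed unit $i$, with probability at least $1-\alpha$ over the parameters, every $\widehat{\boldsymbol\Sigma}$ with $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}\le\delta$ gives*
$$\operatorname{sign}(\widehat{\mathbf w}_i)=\operatorname{sign}(\mathbf w_i),\qquad\|\widehat{\mathbf w}_i-\mathbf w_i\|_{\max}\le\alpha. \tag{4.2}$$
*Suppose that, given the parameters, the errors are Gaussian and independent over time, and that $\widehat{\boldsymbol\Sigma}=T^{-1}\sum_t\mathbf y_t\mathbf y_t^{\mathrm T}$. Then (4.2) has probability at least $1-\alpha-1/N$ once $T\ge C\log N$, where $C$ depends on the same constants.*

The Gaussian assumption serves only to bound $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}$. Any such bound for serially dependent data can replace it. The theorem controls the expected fraction of exposed rows that are missed. It does not assert that all rows are correct at once.

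**Proposition 5.** *Let $G$ be a periodic square rook lattice whose labels are permuted uniformly at random. Let the weights be independent and uniform on $[-1/8,1/8]$. Let the errors be independent Gaussian variables, with unit-specific variances drawn independently and uniformly from $[1,2]$. For large $N$, the probability that an estimator finds the neighbor sets of at least half of the units is at most $64T/\log N$.*

## 5 Implementation

The estimator has three steps.

1. Compute $\widehat{\boldsymbol\Sigma}$ and the sets $Y_i$. This takes $O(N^2T)$ operations.
2. For each $i$, list the subsets of $Y_i$ that contain $i$, in order of size up to $d$.
3. Stop at the first subset that supports an unrejected candidate.

The proof of Theorem 4 shows that $|Y_i|$ is bounded when $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}\le\delta$. Steps 2 and 3 are then $N$ semialgebraic problems whose size does not depend on $N$ or $T$. That size is nevertheless very large, and the tuning constants come from a compactness argument. The procedure shows what is statistically possible. We do not propose it for applied use, and we report no numerical results.

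## 6 Conclusion

On large thick networks with bounded degree and two-way links, one covariance matrix generically separates spatial interaction from sparse and low-rank error correlation. It gives the weights of each exposed unit without covariates, instruments or variance decay. Under A4 and A5 the number of periods needed is logarithmic in $N$.

Several questions remain. Our results do not cover one-way links, error correlations that decay without vanishing, or special parameter values such as exactly equal weights. Realistic values of $\kappa$ and $N_0$, and a practical algorithm, are also open.

## 7 Appendix

**A slightly larger setting.** For Theorem 4 we need the lemmas for a part of a network with the rest held fixed. Let the units be $B\cup O$. The set $B$ has more than $3M$ units and carries a connected graph satisfying A3, in which distances are measured. Units of $B$ may also have neighbors in $O$, with at most $d-1$ neighbors in all.

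The rows of $\mathbf W$ in $B$ have free entries at the neighbors. The rows in $O$ are fixed, and $\|\mathbf W\|_\infty<1$. The matrix $\mathbf S$ is symmetric, and its block $\mathbf S_{BB}$ has at most $d-1$ non-zero off-diagonal entries per row. Positivity of $\mathbf S$ is not used. Genericity refers to the weights and variances in $B$.

A unit of $B$ is *deep* if it is farther than $M$ from every unit with a neighbor in $O$. Contrasts are required to be supported on deep units, and $\mathbf v$ is local if $\mathbf v\boldsymbol\Pi$ is supported on at most $M$ units of $B$. Model (2.1) is the case $O=\emptyset$, in which every unit is deep.

**Notation and three facts.** For $Z\subset B$ with $|Z|\le\kappa$, let $\operatorname{bulk}(Z)$ be the large component given by A3. A ball of radius $R$ has at most $d^R$ units. Let $\mathbb R^D$ be the space of row vectors supported in $D$. Put
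$$\langle\mathbf v,\mathbf v'\rangle_0=\mathbf v\boldsymbol\Pi\mathbf S\boldsymbol\Pi^{\mathrm T}\mathbf v'^{\mathrm T},\qquad\boldsymbol\lambda(\mathbf v)=\mathbf v\boldsymbol\Pi\boldsymbol\Lambda,\qquad\boldsymbol\lambda_k=\boldsymbol\lambda(\mathbf a_k).$$
Then $\langle\mathbf v,\mathbf v'\rangle=\langle\mathbf v,\mathbf v'\rangle_0+\boldsymbol\lambda(\mathbf v)\cdot\boldsymbol\lambda(\mathbf v')$.

(F1) A matrix with entries rational in the free weights attains its largest rank for almost all weights. We use finitely many such matrices, and take $\mathbf W$ so that each has its largest rank and all free weights are non-zero. A lower bound on a rank may therefore be checked at any one admissible choice of weights.

(F2) For any set $C$, we have $\|\mathbf A_{CC}^{-1}\mathbf W_{CC^c}\|_\infty\le\|\mathbf W\|_\infty$. Indeed $\mathbf z=\mathbf W_{CC}\mathbf z+\mathbf W_{CC^c}\mathbf x$ implies $\|\mathbf z\|_{\max}\le\|\mathbf W\|_\infty\max(\|\mathbf z\|_{\max},\|\mathbf x\|_{\max})$.

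(F3) Let $\mathbf x_u,\mathbf z_u\in\mathbb R^q$ for $u\in I_0$, with the $\mathbf x_u$ linearly independent. There is a linear map $\Gamma$ such that $\mathbf x=\Gamma\mathbf z$ whenever $\mathbf x$ is in the span of the $\mathbf x_u$ and $\mathbf x\cdot\mathbf x_u=\mathbf z\cdot\mathbf z_u$ for all $u\in I_0$. This follows by inverting the Gram matrix of the $\mathbf x_u$.

For a set $D$ of at most $\kappa$ deep units, let $Z(D)$ be a smallest set $Z$ with $D\cap\operatorname{bulk}(Z)=\emptyset$. Put $\mu(D)=|Z(D)|$, so that $\mu(D)\le|D|$. Let $U(D)$ be the union of the components of $B-Z(D)$ that meet $D$. This set has at most $M$ units, all at distance less than $M$ from $D$. In particular it has no neighbor in $O$.

**Lemma 2.** *For $\mathbf v\in\mathbb R^D$, either $\mathbf v\boldsymbol\Pi$ is supported in $U(D)$, or it has at most $2M$ zeros in $B$. The vectors of the first kind form a subspace $\mathcal L(D)$ of dimension $|D|-\mu(D)$.*

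*Proof.* Write $U=U(D)$ and $Z=Z(D)$. The rows of $\mathbf A$ in $U$ are supported in $U\cup Z$, so $\mathbf A\boldsymbol\Pi=\mathbf I$ gives
$$\boldsymbol\Pi_{UU^c}=-\mathbf A_{UU}^{-1}\mathbf A_{UZ}\boldsymbol\Pi_{ZU^c}.$$
Since $D\subset U\cup Z$, the rank of $\boldsymbol\Pi_{DU^c}$ is at most $\mu(D)$.

Let $K\subset B\setminus U$ have $M+1$ units. If $|Z'|<\mu(D)$, then $\operatorname{bulk}(Z')$ meets both $D$ and $K$. By Menger's theorem there are $\mu(D)$ disjoint paths from $D$ to $K$. Set $w_{jk}=1/2$ when $k$ follows $j$ on one of these paths, and set the other free weights to zero. The submatrix of $\boldsymbol\Pi$ from the starts to the ends of the paths is then diagonal and nonsingular. By (F1), $\boldsymbol\Pi_{DK}$ has rank at least $\mu(D)$.

So $\boldsymbol\Pi_{DK}$ and $\boldsymbol\Pi_{DU^c}$ both have rank $\mu(D)$, and they have the same left kernel. A vector $\mathbf v\boldsymbol\Pi$ with more than $2M$ zeros in $B$ vanishes on some such $K$, and hence on $U^c$. □

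As $|B|>3M$, a contrast in $\mathbb R^D$ is local exactly when it belongs to $\mathcal L(D)$.

**Lemma 3.** *Let $D$ be a set of deep units with $|D|=\mu(D)=m\le rd$, and let $Z\subset B$ have at most $rd$ units. Then the $m(m+1)/2$ functions $k\mapsto\Pi_{ek}\Pi_{fk}$, indexed by $e\le f$ in $D$, are linearly independent on $\operatorname{bulk}(Z)$.*

*Proof.* Let $\mathcal T$ consist of the separations of $B$ of order at most $\kappa$ whose first side has at most $M$ vertices. For any separation of order at most $\kappa$, the bulk of the shared vertices lies in one side, and the other side has at most $M$ vertices. Since $|B|>3M$, it follows that $\mathcal T$ is a tangle of order $\kappa+1$. No member of order less than $m$ contains $D$ in its first side, because $\mu(D)=m$. Take the grid model from Lemma 1, and label $D$ as $1,\dots,m$ so that $e$ lies in branch set $(e,1)$.

Some row of the model avoids $Z$. The set $B\setminus\operatorname{bulk}(Z)$ is the first side of a member of $\mathcal T$ of order $|Z|<\ell$, so this row meets the bulk. Being connected, it lies in the bulk. Hence so does every column that avoids $Z$. As $\ell=(rd+1)^2$, there are $m$ consecutive such columns, say $h+1,\dots,h+m$.

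An arc from $j$ to $k$ will mean that $w_{jk}=1/(2d)$. Within the first $m$ rows of the model, place

- arcs in both directions on every edge inside a branch set;
- one arc from branch set $(a,j)$ to branch set $(a,j+1)$, for $j<h+m$;
- one arc from branch set $(a+1,h+b)$ to branch set $(a,h+b)$, for $1\le a<b\le m$.

Set all other free weights to zero. Then $\Pi_{ek}>0$ if $k$ can be reached from $e$ along arcs, and $\Pi_{ek}=0$ otherwise.

For $a\le b$, choose a unit $k_{ab}$ in branch set $(a,h+b)$. Along arcs the row index never increases and the column index never decreases. A walk can leave row $e$ only in a column numbered at least $h+e$. So $k_{ab}$ can be reached from $e$ exactly when $a\le e\le b$. Therefore
$$\Pi_{ek_{ab}}\Pi_{fk_{ab}}\ne0\iff[e,f]\subset[a,b].$$
When intervals are ordered by length, this square matrix of products is triangular with non-zero diagonal. The lemma follows from (F1). □

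**Lemma 4.** *Generically there are no global contrasts $\mathbf v_1,\dots,\mathbf v_r$, with supports at pairwise distances greater than $2M$, and vectors $\mathbf b_s,\mathbf b_s'\in\mathbb R^q$, such that*
$$\langle\mathbf v_s,\mathbf v_u\rangle_0=\mathbf b_s\cdot\mathbf b_u-\mathbf b'_s\cdot\mathbf b'_u\qquad(s<u). \tag{7.1}$$

*Proof.* Fix the supports $D_1,\dots,D_r$, for which there are finitely many choices. Choose $D_s'\subset D_s$ with $\mathbb R^{D_s}=\mathcal L(D_s)\oplus\mathbb R^{D'_s}$. Put $D'=\bigcup_sD'_s$ and $Z=\bigcup_sZ(D_s)$.

We first show that $\mathcal L(D')=\{\mathbf 0\}$. Let $\mathbf v\in\mathcal L(D')$. Each component of $U(D')$ meets exactly one $D'_s$. Let $\mathbf p_s$ be the restriction of $\mathbf v\boldsymbol\Pi$ to the components that meet $D'_s$. Then $\mathbf v=\sum_s\mathbf p_s\mathbf A$, and $\mathbf p_s\mathbf A$ is supported within distance $M$ of $D_s$. These neighborhoods are disjoint, so $\mathbf p_s\mathbf A$ is the restriction of $\mathbf v$ to $D'_s$. It is local or zero, so it lies in $\mathcal L(D_s)\cap\mathbb R^{D'_s}=\{\mathbf 0\}$. Thus $\mathbf v=\mathbf 0$, and $\mu(D')=|D'|$ by Lemma 2.

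Now let $\mathbf v_s\in\mathbb R^{D_s}$ be any global contrasts, and put $\mathbf g_s=\mathbf v_s\boldsymbol\Pi$. The component $\mathbf v'_s$ of $\mathbf v_s$ in $\mathbb R^{D'_s}$ is non-zero. The set $\operatorname{bulk}(Z)$ lies in $\operatorname{bulk}(Z(D_s))$ and so misses $U(D_s)$. Hence $\mathbf g_s=\mathbf v'_s\boldsymbol\Pi$ on $\operatorname{bulk}(Z)$.

On that set, $g_{sk}g_{uk}$ is therefore a non-zero combination of the functions $\Pi_{ek}\Pi_{fk}$ with $e\in D'_s$ and $f\in D'_u$. Different pairs $s<u$ use disjoint collections of these functions. By Lemma 3, the $r(r-1)/2$ functions $k\mapsto g_{sk}g_{uk}$ are linearly independent.

In (7.1), the coefficient of the variance $s_{kk}$ is $g_{sk}g_{uk}$. So for fixed $(\mathbf v_s,\mathbf b_s,\mathbf b'_s)_{s\le r}$, the variances that solve (7.1) form an affine subspace of $\mathbb R^B$ of codimension $r(r-1)/2$. By rescaling we may take each $\mathbf v_s$ to have unit length. The triples then range over a semialgebraic set of dimension at most
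$$r(d-1+2q)<r(r-1)/2.$$
The set of triples and variances that satisfy (7.1) is thus semialgebraic of dimension less than $|B|$. Its projection to the variances is a null set (for these dimension facts see Bochnak et al. [1998]). □

**Lemma 5.** *Generically, for every global contrast $\mathbf v$ and every $\mathbf b\in\mathbb R^q$, fewer than $2M+d+q$ units $k\in B$ satisfy $\langle\mathbf v,\mathbf a_k\rangle_0=\mathbf b\cdot\boldsymbol\lambda_k$.*

*Proof.* With $\mathbf g=\mathbf v\boldsymbol\Pi$, the equality reads
$$g_ks_{kk}+\sum_{j\ne k}g_js_{jk}=\mathbf b\cdot\boldsymbol\lambda_k.$$
Suppose it holds at $2M+d+q$ units. By Lemma 2, at least $d+q$ of them have $g_k\ne0$. Their variances are then rational functions of $(\mathbf v,\mathbf b)$, which has at most $d-1+q$ dimensions after rescaling. This is a null event for each of the finitely many choices of the support and the units. □

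**Lemma 6.** *Generically, no local contrast is the center of a star.*

*Proof.* Let $\mathbf v$ be local. Let $\mathbf v_1,\dots,\mathbf v_n$ have disjoint supports and satisfy $\langle\mathbf v_s,\mathbf v_u\rangle=\mathbf b_s\cdot\mathbf b_u$ for $s\neq u$. Then (7.1) holds with $\mathbf b'_s=\boldsymbol\lambda(\mathbf v_s)$. At most $d^{2M+1}$ members have supports within distance $2M$ of a given member's support. Greedy selection and Lemma 4 show that at most $(r-1)d^{2M+1}$ members are global.

Let $I$ index the local members. For any local $\mathbf v'$, at most $Md^{M+1}$ indices $s\in I$ have $\langle\mathbf v',\mathbf v_s\rangle_0\ne0$. Indeed $\mathbf v'\boldsymbol\Pi\mathbf S$ has at most $dM$ non-zero entries in $B$, and by Lemma 2 the support of $\mathbf v_s$ must come within distance $M$ of one of them.

Choose $I_0\subset I$ so that the $\boldsymbol\lambda(\mathbf v_u)$, $u\in I_0$, are a basis for the span of the $\boldsymbol\lambda(\mathbf v_s)$, $s\in I$. Then $|I_0|\le q$. Discard from $I$ the set $I_0$, and every $s$ for which $\langle\mathbf v,\mathbf v_s\rangle_0$ or some $\langle\mathbf v_u,\mathbf v_s\rangle_0$, $u\in I_0$, is non-zero.

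Each remaining $s$ satisfies $\boldsymbol\lambda(\mathbf v_s)\cdot\boldsymbol\lambda(\mathbf v_u)=\mathbf b_s\cdot\mathbf b_u$ for $u\in I_0$. By (F3), $\boldsymbol\lambda(\mathbf v_s)=\Gamma\mathbf b_s$ for a single linear map $\Gamma$. Hence
$$\langle\mathbf v,\mathbf v_s\rangle=\boldsymbol\lambda(\mathbf v)\cdot\Gamma\mathbf b_s=\mathbf b\cdot\mathbf b_s$$
for a single vector $\mathbf b$. The number of indices at which this can fail is at most
$$(r-1)d^{2M+1}+q+(q+1)Md^{M+1}<c.\qquad\square$$

**Lemma 7.** *If $i$ is exposed, then every local equation for $i$ other than $\mathbf a_i$ has more than $\deg(i)+1$ non-zero entries.*

*Proof.* Let $\mathbf v$ be a local equation for $i$, and let $U$ be the support of $\mathbf g=\mathbf v\boldsymbol\Pi$. For $j\ne i$ we have $\Pi_{ji}=\sum_kw_{jk}\Pi_{ki}$, so the largest absolute entry in column $i$ of $\boldsymbol\Pi$ is $|\Pi_{ii}|>0$. Since $\sum_{j\ne i}|v_j|<1$, we get $g_i\ne0$. If $U=\{i\}$ then $\mathbf v=\mathbf a_i$. So assume $2\le|U|\le M$.

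Let $J$ be the set of zeros of $\mathbf v=\mathbf g\mathbf A$ in $U\cup\partial U$, so that $\mathbf g_U\mathbf A_{UJ}=\mathbf 0$. Rescaling rows does not change ranks, so the diagonal of $\mathbf A$ may be treated as free. By (F1), the rank of each submatrix of $\mathbf A_{UJ}$ is then the size of a largest matching in its pattern of non-zero entries.

By König's theorem, the non-zero entries of $\mathbf A_{UJ}$ are covered by rows $U_1$ and columns $J_1$ with $|U_1|+|J_1|=\operatorname{rank}\mathbf A_{UJ}$. A largest matching sends $U_1$ into $J\setminus J_1$. The columns in $J\setminus J_1$ thus have full row rank on $U_1$, and they vanish on $U\setminus U_1$. This forces $\mathbf g_{U_1}=\mathbf 0$, so $U_1$ is empty.

No column of $\mathbf A_{UJ}$ is zero, so $J_1=J$ and $|J|=\operatorname{rank}\mathbf A_{UJ}\le|U|-1$. Therefore $\mathbf v$ has at least $|\partial U|+1>\deg(i)+1$ non-zero entries. □

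**Proof of Theorem 1.** One direction is Lemma 6. For the other, call a set $K$ *scattered* if the rows $\mathbf a_k$, $k\in K$, have disjoint supports and $s_{kl}=0$ for distinct $k,l\in K$. Put $n_0=c+2M+d+q$. By greedy selection, any $n_0(d^2+d)$ units contain a scattered set $K$ of size $n_0$. We take $N_0\ge n_0(d^2+d)$.

For distinct $k,l\in K$ we have $\langle\mathbf a_k,\mathbf a_l\rangle=\boldsymbol\lambda_k\cdot\boldsymbol\lambda_l$. Let $\mathbf v$ be global. The equality $\langle\mathbf v,\mathbf a_k\rangle=\mathbf b\cdot\boldsymbol\lambda_k$ is the same as $\langle\mathbf v,\mathbf a_k\rangle_0=(\mathbf b-\boldsymbol\lambda(\mathbf v))\cdot\boldsymbol\lambda_k$. By Lemma 5 it fails for at least $c$ units of $K$, whatever $\mathbf b$ is. So $\mathbf v$ is the center of a star. □

**Proof of Theorem 2.** Part (i) follows from Theorem 1 and Lemma 7.

For (ii), take $U\ni i$ with $2\le|U|\le M$ and $|\partial U|\le\deg(i)$. For a component $C$ of the subgraph on $U$ and a unit $k\in C$, let $\mathbf z^{(k)}$ be row $k$ of $\mathbf A_{CC}^{-1}\mathbf A_{C,\cdot}$. It has entry 1 at $k$ and is supported in $\{k\}\cup\partial C$, where $\partial C\subset\partial U$. By (F2) it is a local equation for $k$.

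If the component of $i$ has at least two units, take $\mathbf v=\mathbf z^{(i)}$. It has at most $\deg(i)+1$ non-zero entries and vanishes at a neighbor of $i$. So it differs from $\mathbf a_i$ whenever the free weights are non-zero.

Otherwise $\partial U$ is exactly the neighbor set of $i$. Take another component $C$, and a unit $k\in C$ with a neighbor $j\in\partial C$. The entry $z^{(k)}_j$ does not involve row $i$. It equals $-w_{kj}$ when all other weights vanish, so it is non-zero for almost all weights. Put
$$\mathbf v=\mathbf a_i+\big(w_{ij}/z^{(k)}_j\big)\mathbf z^{(k)}.$$
Compared with $\mathbf a_i$, this local contrast loses coordinate $j$ and gains only coordinate $k$. It is an equation for $i$ when $w_{ij}\ne0$ is small enough, which gives an open set of weights.

In both cases the new error in equation $i$ is $\mathbf v\boldsymbol\Pi\boldsymbol\epsilon_t$, a combination of at most $M$ old errors. The stated sparsity follows. □

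**Proof of Theorem 3.** Let $\mathbf a'_j$ and $\boldsymbol\lambda'_j$ be the rows of $\mathbf I-\mathbf W'$ and $\boldsymbol\Lambda'$. If $s'_{jk}=0$, then
$$\langle\mathbf a'_j,\mathbf a'_k\rangle_0=\boldsymbol\lambda'_j\cdot\boldsymbol\lambda'_k-\boldsymbol\lambda(\mathbf a'_j)\cdot\boldsymbol\lambda(\mathbf a'_k). \tag{7.2}$$
For each $j$, at most $d^{2M+2}+d\le 2d^{2M+2}$ indices $k$ have either $s'_{jk}\ne0$ or the support of $\mathbf a'_k$ within distance $2M$ of that of $\mathbf a'_j$. If more than $c_1$ rows were global, greedy selection would give $r$ of them contradicting Lemma 4. This proves (i).

For (ii), suppose $\mathbf W'$ has no more non-zero entries than $\mathbf W$. A global row saves at most $d-1$ entries. By Lemma 7, a local row that differs from the true one costs at least one entry. So at most $c_1d$ rows differ from the true ones, and none differs if no row is global.

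Suppose $\mathbf a'_i$ is global. Greedy selection gives a set $K$ of at least $(N-c_1d-d)/(2d)$ units such that, for distinct $k,l\in K$,
$$\mathbf a'_k=\mathbf a_k,\qquad s'_{ik}=0,\qquad s_{kl}=s'_{kl}=0.$$
For such $k,l$, equation (7.2) gives $\boldsymbol\lambda'_k\cdot\boldsymbol\lambda'_l=\boldsymbol\lambda_k\cdot\boldsymbol\lambda_l$. Choose a basis among the $\boldsymbol\lambda'_k$, $k\in K$. By (F3), $\boldsymbol\lambda'_k=\Gamma\boldsymbol\lambda_k$ for all but at most $q$ units of $K$. For these units, (7.2) gives
$$\langle\mathbf a'_i,\mathbf a_k\rangle_0=\boldsymbol\lambda'_i\cdot\Gamma\boldsymbol\lambda_k-\boldsymbol\lambda(\mathbf a'_i)\cdot\boldsymbol\lambda_k=\mathbf b\cdot\boldsymbol\lambda_k$$
with a single $\mathbf b$. This contradicts Lemma 5 once $N_0$ is large enough that $|K|\ge2M+d+2q$. □

**Proof of Theorem 4.** We first show how to make the genericity statements uniform in $N$.

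*Reduction to a bounded system.* Let $B\ni i$ have bounded size, and put $O=\partial B$. Outside $B$, the model gives
$$\mathbf y_{B^c}=\mathbf A_{B^cB^c}^{-1}(\mathbf W_{B^cB}\mathbf y_B+\boldsymbol\epsilon_{B^c}).$$
Keep the coordinates in $O$ of this identity, together with the original equations in $B$. This is a system on $B\cup O$. By (F2) its rows in $O$ have absolute sums at most $\eta$. Its error covariance equals $\mathbf S$ on $B\times B$, and has entries bounded by $\sigma^2/(1-\eta)^2$.

Let $\theta$ collect the weights and variances in $B$. Let $\psi$ collect the rows in $O$ and the other error covariances. By A5, $\theta$ and $\psi$ are independent. They range in compact sets $\Theta$ and $\Psi$ defined by the bounds above and the zero pattern of $\mathbf S_{BB}$. The matrix $\boldsymbol\Sigma_{BB}$ is continuous on $\Theta\times\Psi$. Up to relabeling, there are finitely many possibilities for the links of $B$ and this zero pattern.

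Let $E_x\subset\Theta\times\Psi$ be closed sets that decrease to $E_0$ as $x\downarrow0$. Suppose that each section $E_0(\psi)$ is a null subset of $\Theta$. Then
$$\sup_{\psi\in\Psi}\operatorname{Leb}E_x(\psi)\to0\qquad(x\downarrow0). \tag{7.3}$$
Otherwise there would be $x_n\downarrow0$ and $\psi_n\to\psi$ with $\operatorname{Leb}E_{x_n}(\psi_n)\ge\gamma>0$. The set $\limsup_nE_{x_n}(\psi_n)$ would have measure at least $\gamma$, and by closedness it would lie in $E_0(\psi)$.

Since $\theta$ has density at most $\bar f^{|B|}$, (7.3) gives $P(E_x)\to0$ uniformly in $N$, $G$ and $i$. We now exclude four events, each of probability at most $\alpha/4$.

*Step 1: the weights of unit $i$.* By the density bound there is $\alpha'\in(0,\alpha]$ such that, outside such an event, $|w_{ij}|>\alpha'$ for all neighbors $j$ of $i$.

*Step 2: the set $Y_i$.* Let $B_0$ be the ball of radius $R_0=n_0(d^2+d)+1$ about $i$, where now $n_0=c+2M+d$. As $G$ is connected and $N\ge N_0$, there is a scattered set $K$ of size $n_0$ whose rows $\mathbf a_k$ are supported in $B_0$.

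Take $B=B_0$ in the reduction. For $j\in B_0$, the entry $\Sigma_{ij}$ is affine in $s_{jj}$ with slope $\Pi_{ij}\Pi_{jj}$. This slope is non-zero for almost all weights, since $B_0$ contains a path from $i$ to $j$. By (7.3) there is $\tau>0$ such that, outside a second event, $|\Sigma_{ij}|>2\tau$ for all $j\in B_0$.

The Neumann series gives $\sum_{k:\operatorname{dist}(i,k)\ge h}|\Pi_{ik}|\le\eta^h/(1-\eta)$. Together with A5, this yields
$$|\Sigma_{ij}|\le2\sigma^2(1-\eta)^{-2}\eta^{(\operatorname{dist}(i,j)-\rho)/2}.$$
Choose $R\ge R_0$ so that this bound is below $\tau/2$ beyond distance $R$, and let $B_1$ be the ball of radius $R$ about $i$. If $\delta\le\tau/2$, then $B_0\subset Y_i\subset B_1$.

From now on $B$ is a subgraph given by A4 that contains the ball of radius $R+M+1$ about $i$. It has more than $3M$ units, and all units of $B_1$ are deep. So Lemmas 5, 6 and 7 apply for each fixed $\psi$.

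*Step 3: false candidates.* Let $\mathcal V$ be the set of vectors supported in $B_1$, with at most $\deg(i)+1$ non-zero entries, such that
$$v_i=1,\qquad\sum_{j\ne i}|v_j|\le\eta,\qquad\|\mathbf v-\mathbf a_i\|_{\max}\ge\alpha'.$$
Let $E_x$ be the event that some $\mathbf v\in\mathcal V$ has $|\langle\mathbf v,\mathbf a_k\rangle|\le x$ for at least $2M+d$ units of $K$. By compactness these sets are closed and decrease to $E_0$. Generically all members of $\mathcal V$ are global by Lemma 7, so $E_0$ has null sections by Lemma 5. Choose $\zeta>0$ with $P(E_{4\zeta})\le\alpha/4$.

Outside $E_{4\zeta}$, each $\mathbf v\in\mathcal V$ has $|\langle\mathbf v,\mathbf a_k\rangle|>4\zeta$ for at least $c$ units of $K$. The corresponding vectors $\mathbf a_k/\|\mathbf a_k\|_1$ are mutually uncorrelated, and $\|\mathbf v\|_1,\|\mathbf a_k\|_1\le2$. Hence they satisfy (3.2) when $\delta\le\zeta/4$. Every candidate in $\mathcal V$ is rejected.

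*Step 4: the true row.* Let $E'_x$ be the event that there are $c$ contrasts of unit $L_1$-norm, with disjoint supports in $B_1$, such that
$$|\langle\mathbf a_i,\mathbf v_s\rangle|\ge\zeta/2,\qquad|\langle\mathbf v_s,\mathbf v_u\rangle|\le x\quad(s\ne u).$$
These sets are closed and decrease to $E'_0$, which has null sections by Lemma 6. Choose $0<\delta\le\min(\tau/2,\zeta/4)$ with $P(E'_{2\delta})\le\alpha/4$. Rejection of $\mathbf a_i$ implies $E'_{2\delta}$.

Outside the four events, $\mathbf a_i$ is an unrejected candidate. So $\widehat{\mathbf a}_i$ has at most $\deg(i)+1$ non-zero entries. It is not in $\mathcal V$, so it is within $\alpha'$ of $\mathbf a_i$. By Step 1 it has the correct sign at each neighbor of $i$, and it can have no other non-zero entry besides $i$. This proves (4.2).

Finally, the variances of the outcomes are at most $\sigma^2/(1-\eta)^2$. In the Gaussian case, Bernstein's inequality and a union bound give
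$$P(\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}>\delta)\le2N^2e^{-c'T},$$
where $c'>0$ depends on $\delta,\sigma,\eta$. This is at most $1/N$ when $T\ge C\log N$. □

**Proof of Proposition 5.** The eigenvalues of $\boldsymbol\Sigma$ lie in $[4/9,8]$. So the Kullback–Leibler divergence of $N(\mathbf 0,\boldsymbol\Sigma)$ from $N(\mathbf 0,\mathbf I)$ is at most $3N$, and the mutual information between the parameters and the data is at most $3NT$.

Fix a guess of all neighbor sets, and a set of $\lceil N/2\rceil$ units. If the guess can be correct on these units, it specifies at least $N$ edges, with degrees at most 4. These contain $k=\lceil N/8\rceil$ disjoint edges. Under the random labeling, $k$ given disjoint pairs are all edges with probability at most
$$\prod_{j=0}^{k-1}\frac4{N-2j-1}\le(8/N)^k.$$
So a fixed guess succeeds with probability at most $p=2^N(8/N)^{N/8}$. For large $N$ we have $\log(1/p)\ge N\log N/16$. By Fano's inequality, any estimator succeeds with probability at most
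$$\frac{3NT+\log2}{\log(1/p)}\le\frac{64T}{\log N}.\qquad\square$$

## References

Ahrens, A. and A. Bhattacharjee (2015). Two-step Lasso estimation of the spatial weights matrix. *Econometrics 3*, 128–155.

Améndola, C., P. Dettling, M. Drton, F. Onori, and J. Wu (2020). Structure learning for cyclic linear causal models. arXiv:2006.05978.

Anandkumar, A., D. Hsu, A. Javanmard, and S. Kakade (2013). Learning linear Bayesian networks with latent variables. *Proceedings of the 30th International Conference on Machine Learning*.

Asiaee, A., S. Pal, J. O'Quinn, and J. P. Long (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.

Bhattacharjee, A. and C. Jensen-Butler (2013). Estimation of the spatial weights matrix under structural constraints. *Regional Science and Urban Economics 43*, 617–634.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Berlin: Springer.

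Calderón, A. P. (1980). On an inverse boundary value problem. In *Seminar on Numerical Analysis and its Applications to Continuum Physics*, Rio de Janeiro, 65–73.

Curtis, E. B., D. Ingerman, and J. A. Morrow (1998). Circular planar graphs and resistor networks. *Linear Algebra and its Applications 283*, 115–150.

de Paula, Á., I. Rasul, and P. C. L. Souza (2025). Identifying network ties from panel data: Theory and an application to tax competition. *Review of Economic Studies 92*. arXiv:1910.07452.

Drton, M., B. Hollering, and J. Wu (2023). Identifiability of homoscedastic linear structural equation models using algebraic matroids. arXiv:2308.01821.

Foygel, R., J. Draisma, and M. Drton (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics 40*, 1682–1713.

Gao, Z., Y. Ma, H. Wang, and Q. Yao (2019). Banded spatio-temporal autoregressions. *Journal of Econometrics 208*, 211–230.

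Gibbons, S. and H. G. Overman (2012). Mostly pointless spatial econometrics? *Journal of Regional Science 52*, 172–191.

Han, Y., R. T. Rajan, and G. Leus (2026). A covariance matching approach to graph topology identification. arXiv:2601.15999.

Hannan, E. J. (1969). The identification of vector mixed autoregressive-moving average systems. *Biometrika 56*, 223–225.

Juodis, A., G. Kapetanios, and V. Sarafidis (2026). Estimation and inference for latent dual networks using high-dimensional IV screening. arXiv:2607.13862.

Khorasani, S., A. Najar, S. Salehkaleybar, and N. Kiyavash (2026). Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618.

Lam, C. and P. C. L. Souza (2014). Regularization for spatial panel time series using the adaptive LASSO. STICERD Econometrics Discussion Paper 578, London School of Economics.

Lam, C. and P. C. L. Souza (2020). Estimation and selection of spatial weight matrix in a spatial lag model. *Journal of Business and Economic Statistics 38*, 693–710.

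Lindström, B. (1973). On the vector representations of induced matroids. *Bulletin of the London Mathematical Society 5*, 85–90.

Manski, C. F. (1993). Identification of endogenous social effects: The reflection problem. *Review of Economic Studies 60*, 531–542.

Marx, D., P. Seymour, and P. Wollan (2017). Rooted grid minors. *Journal of Combinatorial Theory, Series B 122*, 428–437. arXiv:1307.8138.

Whittle, P. (1954). On stationary processes in the plane. *Biometrika 41*, 434–449.
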